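# Signaling with a Blind Spokesperson

Claude

*Autonomous unpublished manuscript*

**Abstract.** In signaling with commitment, a sender without messages earns the join envelope of his interim payoff graphs, and a sender with messages earns their concave envelope. We ask what he earns by committing to messages from a spokesperson who sees his action and his randomly drawn procedure, but never the state. With finitely many states and sender actions, this value is found by concavifying each action's payoff separately over lotteries of procedures. With two states, it can be read from a pair of crossing lines, and any gain over the join is attained with one coin flip. For nonnegative interim payoffs, the worst-case ratio of this value to the join envelope is $3/2$ with two states, and $(1+o(1))\min\{k,\ln n/\ln\ln n\}$ with $k\ge2$ actions and $n\to\infty$ states. It lies between 2 and 4 if beliefs matter only through a posterior mean.

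## 1 Introduction

Organizations often act on information that they are forbidden to discuss. Boleslavsky and Shadmehr (2023), henceforth BS, study such settings by letting the sender in a signaling game commit to his strategy. If the receiver sees only the sender's action, his value is the join envelope $V^{jo}$. If he can also commit to messages, it is the concave envelope $V^{co}$. BS interpret the difference as the effect of a confidentiality rule.

A confidentiality rule need not impose silence, however. An organization that cannot discuss a case may still explain its procedures, and a natural way to enforce the distinction is to keep the case file from whoever speaks. Does such a wall hold the sender to the join envelope?

To answer this question, we let the sender privately draw a procedure before the state is realized. The procedure determines his action as a function of the state. A *blind spokesperson* sees the procedure and the action, and then sends a message. The sender commits to the entire arrangement. Concealing the procedure yields at most $V^{jo}$, and so does publishing it. Disclosing it after some actions and withholding it after others can yield strictly more.

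We characterize the resulting value, $V^{bl}$. With two states, the characterization can be drawn in the same diagram as the join. Take two lines that cross at the prior, and require one payoff graph to lie below their maximum. If the other graphs must lie below their minimum, the lowest possible crossing is $V^{jo}$. If they must lie below the chord of that minimum, it is $V^{bl}$.

We then measure how much the wall can leak when interim payoffs are nonnegative. With two states, the spokesperson raises the sender's value by at most one half. With $k$ actions and a large number $n$ of states, the worst-case factor is asymptotically $\min\{k,\ln n/\ln\ln n\}$. This factor is reached in games where $V^{bl}=V^{co}$, so that the wall costs the sender nothing. If only a posterior mean matters, the factor is at most 4 for every $n$ and $k$. The examples of BS fall on both sides: the spokesperson is worthless in their adjudication model, but strictly valuable in their beer-quiche game at every prior below the receiver's threshold.

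Our analysis draws on several literatures. The device is a version of the extensive-form correlation of von Stengel and Forges (2008), where a recommendation is revealed only at the information set that is reached. They show in a signaling game that this differs from ordinary correlation, and Bošanský et al. (2017) study the computation of the corresponding commitment solution. The distributions that a blind spokesperson can generate are those of the instrumental variable model, and Lemma 1 below is due to Pearl (1995). Bonet (2001) and Song et al. (2024) study that model's further implications, and a similar structure arises in channel simulation (Oufkir, Fawzi and Berta 2024). Dughmi, Kempe and Qiang (2016) and Aybas and Turkel (2019) study the loss from having few signals in persuasion. Our upper bounds adapt rounding methods of Raghavan and Thompson (1987) and Shmoys and Tardos (1993). To our knowledge, the geometry of $V^{bl}$ and its comparison with the join envelope are new.

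### 1.1 An Example

An organization (sender, he) receives a grievance that is valid with probability $1/2$. He either holds a hearing or settles. A stakeholder (receiver, she) then guesses whether the grievance is valid, and wants to be right. After a hearing, the organization gains 1 if she is right and loses 1 if she is wrong. After a settlement, he prefers doubt: he gains 1 if she is wrong, and nothing otherwise. If she assigns probability $\mu$ to a valid grievance, his interim payoffs are
$$\widehat v(\mu,\text{hear})=|2\mu-1|,\qquad \widehat v(\mu,\text{settle})=\min\{\mu,1-\mu\}.$$

With unrestricted messages, he always holds a hearing and reveals the state, so $V^{co}=1$. Without messages, he selects one point from each graph. The hearing point lies weakly below one of the lines $\mu$ and $1-\mu$, and the settlement point lies weakly below both. Both lines equal $1/2$ at the prior, so he can do no better than always settling. Thus $V^{jo}=1/2$.

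Now let him flip a fair coin in advance. On heads, he hears valid grievances and settles invalid ones. On tails, he does the reverse. A spokesperson who has never seen the grievance announces the coin after a hearing and says nothing after a settlement. A hearing now reveals the state, while a settlement reveals nothing. The organization earns $\frac12\cdot1+\frac12\cdot\frac12=\frac34$.

## 2 Theory

**Preliminaries.** The state space $\Omega$ has $n\ge2$ elements, the sender's action set $S$ has $k\ge2$ elements, and the prior $\mu_0$ has full support. As in BS, $\widehat v(\mu,s)$ is the sender's expected payoff when he takes action $s$ and the receiver best responds to posterior $\mu$, breaking ties in his favor. We assume that $\widehat v(\cdot,s)$ is bounded and upper semicontinuous, as it is under their assumptions. We suppress the dependence of values on $\mu_0$.

Suppose a public event involving action $s$ has probability $x(\omega)$ in state $\omega$. Its contribution to the sender's payoff is
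$$w_s(x)\equiv\tau\,\widehat v(\mu,s),\qquad \tau=\sum_\omega\mu_0(\omega)x(\omega),\qquad \mu(\omega)=\frac{\mu_0(\omega)x(\omega)}{\tau}.$$
With $w_s(0)=0$, this function is positively homogeneous on $\mathbb R^\Omega_+$. We write $\|x\|=\max_\omega x(\omega)$, and $\mathbf 1$ for a vector of ones.

A *policy* $\pi(s,m|\omega)$ is a state-dependent distribution over actions and finitely many messages. Its payoff is $U(\pi)=\sum_{s,m}w_s(\pi(s,m|\cdot))$. BS show that the best policy earns $V^{co}$, and that the best *strategy*, a policy without messages, earns
$$V^{jo}=\max\Big\{\sum_s w_s(x_s)\ \Big|\ x_s\ge0,\ \sum_sx_s=\mathbf 1\Big\}.$$

**Definition 1** (Blind Policies). A policy is *blind* if
$$\pi(s,m|\omega)=\sum_\theta\rho(\theta)\,\pi_\theta(s|\omega)\,\gamma(m|\theta,s)$$
for some finite lottery $\rho$, strategies $\pi_\theta$ (procedures), and message rule $\gamma$. The value $V^{bl}$ is the supremum of $U$ over blind policies.

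The receiver knows the policy and observes only $(s,m)$. Equivalently, one statement per action is drawn and sealed before the case arrives, and only the statement for the action taken is opened. Clearly $V^{jo}\le V^{bl}\le V^{co}$.

**Sender's Problem.** Let $p$ be a lottery over pure procedures $f:\Omega\to S$. Let $x_s(p)(\omega)=p\{f:f(\omega)=s\}$ and $\phi_s(p)=w_s(x_s(p))$. Denote by $\operatorname{cav}$ the concave envelope on the simplex of these lotteries.

**Proposition 1** (Blind Spokesperson).
$$V^{jo}=\sup_p\ \operatorname{cav}\Big(\sum_s\phi_s\Big)(p),\qquad V^{bl}=\sup_p\ \sum_s\operatorname{cav}\phi_s(p).$$
*If the message rule cannot depend on the action, the sender's value is $V^{jo}$.*

An announcement that ignores the action splits the lottery in the same way for every action. A spokesperson can tailor the split to the action. Tailoring is useless when all actions call for the same split.

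**Corollary 1** (Common Curvature). *If all interim payoffs are concave in the belief, or all are convex, then $V^{bl}=V^{jo}$.*

In contrast, a sender who already randomizes has room to hide a message in his randomization.

**Proposition 2** (Randomization and Leaks). *Let strategy $\pi^*$ attain $V^{jo}$. Suppose some policy earns more than $V^{jo}$ using only actions $s$ with $\|\pi^*(s|\cdot)\|<1$. Then $V^{bl}>V^{jo}$. In particular, if $\pi^*$ randomizes in every state, then $V^{bl}>V^{jo}$ if and only if $V^{co}>V^{jo}$.*

**The Instrumental Inequality.** In a blind policy, the state influences the message only through the action. The state is therefore an instrument, with the action as treatment and the message as outcome.

**Lemma 1** (Pearl 1995). *Every blind policy satisfies*
$$\sum_m\|\pi(s,m|\cdot)\|\le1\qquad\text{for every }s.\tag{1}$$

Indeed, $\pi(s,m|\omega)\le\sum_\theta\rho(\theta)\gamma(m|\theta,s)$, and the right side sums to one over $m$. In terms of the joint distribution $\tau$ of posterior and action, (1) reads
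$$\sum_\mu\tau(\mu,s)\Lambda(\mu)\le1,\qquad \Lambda(\mu)\equiv\max_\omega\frac{\mu(\omega)}{\mu_0(\omega)}.$$
Thus the sender may use several points on one graph, but each graph has a budget.

### 2.1 Two States

Let $\Omega=\{0,1\}$, and identify a belief with the probability of state 1.

**Definition 2** (Coin Policies). A *coin policy* specifies actions $s\ne s'$ and numbers $\alpha,t,r\in[0,1]$. A coin lands heads with probability $\alpha$. On heads, the sender takes $s$ surely in state 1 and with probability $t$ in state 0. On tails, he takes $s$ surely in state 0 and with probability $r$ in state 1. Otherwise he takes $s'$. The coin is announced only after $s$.

**Proposition 3** (One Coin Suffices). *With two states, $V^{bl}$ is the highest payoff among policies that satisfy (1). If $V^{bl}>V^{jo}$, it is attained by a coin policy.*

**Definition 3** (Crosses). A *cross* of height $z$ is a pair of lines, possibly identical, through $(\mu_0,z)$. Its *top* and *bottom* are their pointwise maximum and minimum. Its *base* is the line that agrees with the bottom at $\mu=0$ and $\mu=1$.

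If the base is $h$ and $\lambda=z-h(\mu_0)\ge0$, then the two lines are
$$h^+(\mu)=h(\mu)+\lambda\frac{\mu}{\mu_0},\qquad h^-(\mu)=h(\mu)+\lambda\frac{1-\mu}{1-\mu_0},$$
and the top is $h+\lambda\Lambda$. Conversely, every line $h$ and every $\lambda\ge0$ define a cross.

**Proposition 4** (Geometry). *With two states, and reading "below" weakly:*

(i) *$V^{jo}$ is the least height of a cross with one payoff graph below its top and all others below its bottom.*

(ii) *$V^{bl}$ is the least height of a cross with one payoff graph below its top and all others below its base.*

For comparison, $V^{co}$ is the least height with every graph below the base. The difference between (i) and (ii) is the triangle between bottom and base, which the other graphs may enter only when the sender is silent. In Section 1.1, the cross with $h\equiv1/2$ and $\lambda=1/4$ shows that $3/4$ is optimal.

**Remark 1.** Take a cross as in (ii), with graph $s$ below the top. Inequality (1) binds for $s$ in a coin policy. Hence a coin policy is optimal if its points on graph $s$ lie on the top and its point on graph $s'$ lies on the base.

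Call a game *nonnegative* if $\widehat v\ge0$.

**Corollary 2** (Limits with Two States). *With two states, $V^{jo}<V^{co}$ implies $V^{bl}<V^{co}$. If the game is nonnegative, then $V^{bl}\le\frac32V^{jo}$, and this constant is attained.*

### 2.2 How Large Is the Leak?

Both limits disappear with more states. Let $R(n,k)$ be the supremum of $V^{bl}/V^{jo}$ over nonnegative games with at most $n$ states, $k$ actions, and $V^{jo}>0$. Define
$$B_n=\inf_{\sigma>0}\frac{\ln n+e^\sigma-1}{\sigma}.$$

**Proposition 5** (Size of the Leak).

(i) *In every nonnegative game, $V^{bl}\le\min\{k,\,2+B_n\}\,V^{jo}$.*

(ii) *As $n\to\infty$, uniformly in $k\ge2$,*
$$R(n,k)=(1+o(1))\min\Big\{k,\frac{\ln n}{\ln\ln n}\Big\}.$$
*The same holds if the supremum is restricted to games with finitely many receiver actions in which $V^{bl}=V^{co}$.*

Unrestricted messages can be worth far more. Suppose the prior is uniform, one action pays 1 when the state is known and 0 otherwise, and the only other action pays 0. Then $V^{co}/V^{jo}=n$. The wall therefore reduces the worst-case gain from linear to less than logarithmic in $n$, although in particular games it does nothing.

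The games behind part (ii) involve high-dimensional beliefs. Call a game a *posterior-mean game* if, for some $\xi:\Omega\to\mathbb R$, each $\widehat v(\mu,s)$ depends on $\mu$ only through $E_\mu[\xi]$.

**Proposition 6** (Posterior Means). *In every nonnegative posterior-mean game, $V^{bl}\le4V^{jo}$. The constant cannot be reduced below 2, even with three states and two actions.*

We have not determined the best constant between 2 and 4.

### 2.3 Example: Beer-Quiche Game

One coin policy solves both this example and the rating problem below. For a threshold $\kappa\in(\mu_0,1)$, set
$$\alpha=t=\frac{\mu_0(1-\kappa)}{\kappa(1-\mu_0)},\qquad r=0.$$
The resulting distribution of beliefs and actions is
$$\tau(0,s)=1-\frac{\mu_0}{\kappa},\qquad\tau(\kappa,s)=t\frac{\mu_0}{\kappa},\qquad\tau(\kappa,s')=(1-t)\frac{\mu_0}{\kappa}.\tag{2}$$

In the beer-quiche game of BS, $\mu$ is the probability that the sender is tough. The receiver fights when $\mu<\kappa$, where $\kappa<1/2$, and a fight costs the wimp $c>1$. With $\mathcal I$ denoting an indicator,
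$$\widehat v(\mu,B)=\mu-c(1-\mu)\mathcal I(\mu<\kappa),\qquad\widehat v(\mu,Q)=(1-\mu)\big(1-c\,\mathcal I(\mu<\kappa)\big).$$

Let $\mu_0<\kappa$. Consider the cross with $\lambda=(1-2\kappa)\mu_0/\kappa$, $h(\kappa)=\kappa$, and $h(0)=1-c-\lambda/(1-\mu_0)$. Because $0<\lambda<1-\mu_0$, we have $-c<h(0)<0$, and $h$ has slope greater than one. Hence the beer graph lies below the base and touches it only at $\kappa$. Also $h^-(0)=1-c$, $h^-(1)>0$, and $h^+$ is increasing with $h^+(\kappa)=1-\kappa$. Hence the quiche graph lies below the top and touches it only at $0$ and $\kappa$.

By Remark 1, policy (2) with $s=Q$ is optimal, and
$$V^{bl}=(1-c)\Big(1-\frac{\mu_0}{\kappa}\Big)+\frac{\mu_0}{\kappa}\big(\kappa+t(1-2\kappa)\big).$$
A strategy could match this payoff only by using the points of contact. It would then need $\mu_Q=0$ and $\mu_B=\kappa$, which gives the same expression with $t$ replaced by zero. Together with Corollary 2, this shows that $V^{jo}<V^{bl}<V^{co}$ at every prior in $(0,\kappa)$.

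## 3 Application: Adjudication and Ratings

**Adjudication.** In the adjudication model of BS, $\mu$ is the probability that a grievance is invalid. Dismissal pays $1-l\,\mathcal I(\mu<\kappa)$, where $l\in(0,1)$. A remedy pays at most 0, and exactly 0 at $\mu=0$. BS show that lifting confidentiality leads the organization to dismiss every case.

A blind spokesperson is worthless here. For $\mu_0\ge\kappa$, dismissal already gives the highest possible payoff. For $\mu_0<\kappa$, take $h\equiv0$ and $\lambda=\max\{1-l,\mu_0/\kappa\}$. The remedy graph lies below the base, and the dismissal graph lies below the top $\lambda\Lambda$. The organization earns $\lambda$ without messages, either by always dismissing or by inducing belief 0 with a remedy and $\kappa$ with a dismissal. Thus $V^{bl}=V^{jo}$, and the procedures found by BS remain optimal when procedures can be discussed.

**Ratings.** In the rating model of BS, $\mu$ is the probability that an asset is good, and
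$$\widehat v(\mu,H)=F(\mu)+b-c(1-\mu),\qquad\widehat v(\mu,L)=F(\mu).$$
Here $F$ is the distribution of investors' outside options, $b$ is the gain from a high rating, and $c$ is the cost of exaggeration. A blind message is a note on methodology, written without access to the asset's quality and ignored by naive investors. By Corollary 1, such notes are worthless when $F$ is concave or convex, the two cases that BS solve.

Suppose instead that investors share one outside option $\kappa\in(0,1)$, so that $F(\mu)=\mathcal I(\mu\ge\kappa)$. Let $c=0$, $b\in(0,1)$, and $\mu_0\le\kappa/2$. Without messages, at most one rating induces a belief of at least $\kappa$, and it has probability at most $\mu_0/\kappa$. It is best to give this role to $L$, so $V^{jo}=b+(1-b)\mu_0/\kappa$. With unrestricted messages, $V^{co}=b+\mu_0/\kappa$.

Take the cross with $\lambda=b\mu_0/\kappa$, $h(\kappa)=1$, and $h(0)=b-\lambda/(1-\mu_0)\in[0,1)$. Its base lies above $F$. Its top lies above $F+b$, because $h^-\ge h^-(0)=b$, and $h^+\ge h^+(\kappa)=1+b$ on $[\kappa,1]$. By Remark 1, policy (2) with $s=H$ is optimal, and
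$$V^{bl}=(1-t)V^{jo}+tV^{co}.$$
Notes attached only to high ratings recover a share $t$ of the gain from unrestricted communication.

## 4 Conclusion

Keeping the state from a spokesperson is a weaker restriction than silence. The sender can exploit the difference by randomizing over procedures and disclosing the draw selectively. Proposition 1 also identifies a remedy: statements about procedure have no value to the sender if they cannot depend on the action taken.

Two questions remain open. One is the exact constant for posterior-mean games. The other is the sender's value when the spokesperson cannot commit to a message rule.

## 5 Appendix: Proofs

**Proof of Proposition 1.** Given $\theta$, draw a pure procedure $f$ with independent coordinates $f(\omega)\sim\pi_\theta(\cdot|\omega)$, and replace the message rule by $E[\gamma(m|\theta,s)\,|\,f]$. The policy is unchanged, so we may take $\theta=f$, with some distribution $p$.

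For each $s$, the rule $\gamma(\cdot|\cdot,s)$ is an experiment about $f$. As in Kamenica and Gentzkow (2011), such experiments correspond to splittings $p=\sum_mq_s(m)p^{s,m}$, through the identity $p(f)\gamma(m|f,s)=q_s(m)p^{s,m}(f)$. Summing over $f$ with $f(\omega)=s$ gives $\pi(s,m|\cdot)=q_s(m)x_s(p^{s,m})$. Hence
$$U(\pi)=\sum_s\sum_mq_s(m)\phi_s(p^{s,m}).$$
The splittings can be chosen separately for each $s$, which gives the formula for $V^{bl}$. If $\gamma$ does not depend on $s$, they coincide. The value is then $\sup_p\operatorname{cav}(\sum_s\phi_s)(p)=\sup_p\sum_s\phi_s(p)=V^{jo}$. ∎

**Proof of Corollary 1.** Concavity or convexity of $\widehat v(\cdot,s)$ passes to its homogeneous extension $w_s$, and hence to $\phi_s$. In the concave case, $\operatorname{cav}\phi_s=\phi_s$. In the convex case, $\operatorname{cav}\phi_s(p)=\sum_fp(f)\phi_s(\delta_f)$, where $\delta_f$ is the point mass at $f$, and $\sum_s\phi_s(\delta_f)\le V^{jo}$ for every $f$. ∎

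**Proof of Proposition 2.** Let $\pi^E$ be the better policy, $P$ its set of on-path pairs $(s,m)$, and $*$ a new message. Draw each $\theta\in P$ with probability $\varepsilon$, and $\theta=*$ otherwise.

Under $\theta=(s,m)$, take $s$ with probability $\pi^E(s,m|\omega)$. Otherwise draw the action from $\pi^*(\cdot|\omega)$ conditional on its not being $s$, which is possible by hypothesis. The spokesperson says $m$ if $\theta=(s,m)$ and the action is $s$, and says $*$ in every other case.

Let $\varepsilon\,g(s'|\omega)$ be the probability that $\theta\in P$ and the outcome is $(s',*)$. Then $g(\cdot|\omega)$ does not depend on $\varepsilon$, has total mass $|P|-1$, and vanishes outside the support of $\pi^*(\cdot|\omega)$. For small $\varepsilon$, therefore,
$$\frac{(1-\varepsilon)\pi^*-\varepsilon g}{1-\varepsilon|P|}$$
is a strategy. Use it when $\theta=*$. The resulting blind policy has $\pi(s,*|\omega)=(1-\varepsilon)\pi^*(s|\omega)$ and $\pi(s,m|\omega)=\varepsilon\pi^E(s,m|\omega)$. It earns $(1-\varepsilon)V^{jo}+\varepsilon U(\pi^E)>V^{jo}$. ∎

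### 5.1 Two States

Write $x=(x(0),x(1))$. A coin policy earns
$$\alpha\,w_s(t,1)+(1-\alpha)\,w_s(1,r)+w_{s'}(y),\qquad y=(y_0,y_1)=\big(\alpha(1-t),(1-\alpha)(1-r)\big).\tag{3}$$
This expression is upper semicontinuous in $(\alpha,t,r)$, so a best coin policy exists.

**Proof of Proposition 3.** Strategies and coin policies are blind, and blind policies satisfy (1). It therefore suffices to show that every policy satisfying (1) is weakly worse than a strategy or a coin policy.

*Step 1. Reduction to a vertex.* Merge pairs $(s,m)$ with the same action and posterior. This changes neither the payoff nor (1). Write the likelihood vector of on-path pair $j$ as $q_jx^j$ with $\|x^j\|=1$, and let $s_j$ be its action. Holding the $x^j$ fixed, the payoff is linear in $q$ on the polytope
$$q\ge0,\qquad\sum_jq_jx^j=\mathbf 1,\qquad\sum_{j:s_j=s}q_j\le1\quad(s\in S).$$
Move to an optimal vertex and discard pairs with zero weight. If $b$ action constraints bind, at most $2+b$ pairs remain. The coordinates of each $x^j$ sum to at least one, so $\sum_jq_j\le2$ and $b\le2$.

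*Step 2. The case $b=2$.* Here $\sum_jq_j=2$, so only two actions are used and each $x^j$ is $(1,0)$ or $(0,1)$. The action-by-state matrix of weights is doubly stochastic. The payoff is thus an average of the payoffs of the two separating strategies.

*Step 3. The case $b\le1$.* If all remaining pairs have different actions, the policy is a strategy. Otherwise, pairs 1 and 2 share an action $s$, and $x^1\ne x^2$. Not all pairs use $s$, since $\sum_jq_j\le1$ would force $x^j=\mathbf 1$ for all $j$. Hence there is exactly one more pair, it uses some $s'\ne s$, and $b=1$.

If the constraint for $s'$ binds, then $q_3=1$. Both $x^1$ and $x^2$ then vanish in a coordinate where $x^3$ equals one, which forces $x^1=x^2$. So the constraint for $s$ binds. With $\alpha=q_1$,
$$q_3x^3=\alpha(\mathbf 1-x^1)+(1-\alpha)(\mathbf 1-x^2).$$
If $x^1$ and $x^2$ equal one in a common coordinate, then $\mathbf 1-x^1$ and $\mathbf 1-x^2$ lie on a common ray. By homogeneity, the payoff is an average of the payoffs of the strategies $(x^1,\mathbf 1-x^1)$ and $(x^2,\mathbf 1-x^2)$. Otherwise, after relabeling, $x^1=(t,1)$ and $x^2=(1,r)$, which is a coin policy. ∎

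**Proof of Proposition 4.** *Part (i).* Take a cross as described. A strategy uses at most one point of the exceptional graph. That point lies below one of the two lines, and all other points it uses lie below both. By Bayes-plausibility, its payoff is at most the height of the cross.

Conversely, let $z=V^{jo}$, so that $\widehat v(\mu_0,s)\le z$ for all $s$. Define
$$a_s=\inf_{\mu<\mu_0}\frac{z-\widehat v(\mu,s)}{\mu_0-\mu},\qquad b_s=\sup_{\mu>\mu_0}\frac{\widehat v(\mu,s)-z}{\mu-\mu_0}.$$
A line through $(\mu_0,z)$ lies above graph $s$ on the left if its slope is at most $a_s$, and on the right if its slope is at least $b_s$. No segment joining two different graphs passes above $(\mu_0,z)$. Hence $b_s\le a_{s'}$ whenever $s\ne s'$, and all these numbers are finite.

If also $b_s\le a_s$ for every $s$, a single line through $(\mu_0,z)$ lies above every graph. Otherwise, choose $s$ with $a_s<b_s$, and take the cross with slopes $a_s$ and $b_s$. Graph $s$ lies below its top. Every other graph $s'$ lies below its bottom, because $b_s\le a_{s'}$ and $b_{s'}\le a_s$.

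*Part (ii).* If graph $s$ lies below $h+\lambda\Lambda$ and the others lie below $h$, then Lemma 1 bounds every blind payoff by
$$h(\mu_0)+\lambda\sum_\mu\tau(\mu,s)\Lambda(\mu)\le h(\mu_0)+\lambda.$$

Conversely, for $X\in\mathbb R^2_+$ and $C\in\mathbb R^S_+$, let $\Phi(X,C)$ be the supremum of $\sum_jw_{s_j}(x^j)$ over finite families with
$$x^j\ge0,\qquad\sum_jx^j=X,\qquad\sum_{j:s_j=s}\|x^j\|\le C_s\quad(s\in S).$$
The function $\Phi$ is concave, positively homogeneous, nondecreasing in $C$, and never $+\infty$. It is finite near $(\mathbf 1,\mathbf 1)$, since $X$ can be divided equally among $k\ge2$ actions. By Proposition 3, $\Phi(\mathbf 1,\mathbf 1)=V^{bl}$.

Take a supergradient $(\eta,(\lambda_s)_s)$ at that point. Then $\lambda_s\ge0$. By homogeneity, $\Phi(X,C)\le\eta\cdot X+\sum_s\lambda_sC_s$, with equality at $(\mathbf 1,\mathbf 1)$. Apply this bound to the family consisting of the single vector $x_\mu=\big(\frac{1-\mu}{1-\mu_0},\frac{\mu}{\mu_0}\big)$, and put $h(\mu)=\eta\cdot x_\mu$. We obtain
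$$\widehat v(\mu,s)\le h(\mu)+\lambda_s\Lambda(\mu),\qquad V^{bl}=h(\mu_0)+\sum_s\lambda_s.$$

Order the actions so that $\lambda_1\ge\lambda_2\ge\cdots$. The affine function $K(\mu)=\mathbf 1\cdot x_\mu$ satisfies $K\ge\Lambda$ and $K(\mu_0)=2$. Consider the cross with base $h+\lambda_2K$ and $\lambda=\lambda_1-\lambda_2$. Graph 1 lies below its top, and all others lie below its base. Its height is $h(\mu_0)+\lambda_1+\lambda_2\le V^{bl}$. ∎

The remaining proofs use one observation. In a nonnegative game, for any action $d$,
$$\sum_{s\ne d}w_s(x_s)\le\Big\|\sum_{s\ne d}x_s\Big\|\,V^{jo}.\tag{4}$$
To see this, divide the $x_s$ by the norm on the right, if it is positive, and assign the remaining probability to $d$. In particular, $w_s(x)\le\|x\|V^{jo}$ for every $s$.

**Proof of Corollary 2.** We may suppose $V^{bl}>V^{jo}$. Take an optimal coin policy, with payoff (3). If $\alpha\in\{0,1\}$, $t=1$, or $r=1$, then (3) is an average of payoffs of strategies. Hence $y_0,y_1>0$. By symmetry, assume $y_0\ge y_1$.

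Put $\zeta=(y_0-y_1)/(1-t)\in[0,\alpha]$ and $\nu=\zeta+y_1>0$. Then $\zeta(t,1)+y=\nu\mathbf 1$, so
$$\zeta\,w_s(t,1)+w_{s'}(y)\le\nu V^{jo}.$$
The rest of the payoff is $(\alpha-\zeta)w_s(t,1)+(1-\alpha)w_s(1,r)$, and its likelihood vectors sum to $(1-\nu)\mathbf 1$. It is therefore at most $(1-\nu)V^{co}$, which proves the first claim.

In a nonnegative game, the rest is also at most $(1-\zeta)V^{jo}$, by (4). Thus $V^{bl}\le(1+y_1)V^{jo}$, and $y_1\le\min\{\alpha,1-\alpha\}\le1/2$. The example in Section 1.1 attains the bound. ∎

### 5.2 The Size of the Leak

For a blind policy $\pi$ in a nonnegative game, let $W_s=\sum_mw_s(\pi(s,m|\cdot))$. By (1) and (4),
$$W_s\le V^{jo}\qquad\text{for every }s.\tag{5}$$

**Proof of Proposition 5.** *Step 1. Part (i).* Summing (5) gives the factor $k$. For the other bound, fix an action $d$. By (1), for each $s\ne d$ there is a distribution $q_s$ over messages with $q_s(m)\ge\|\pi(s,m|\cdot)\|$. Draw $m_s\sim q_s$ independently, and put $X_s=\pi(s,m_s|\cdot)/q_s(m_s)$. Then
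$$X_s\in[0,1]^\Omega,\qquad\sum_{s\ne d}E[X_s]\le\mathbf 1,\qquad E[w_s(X_s)]=W_s.$$

Let $Y_s=\|\sum_{s'\ne s,d}X_{s'}\|$, which is independent of $X_s$. For $\sigma>0$ and $x\in[0,1]$, we have $e^{\sigma x}\le1+(e^\sigma-1)x$. Hence
$$E[e^{\sigma Y_s}]\le\sum_\omega\prod_{s'\ne s,d}E\big[e^{\sigma X_{s'}(\omega)}\big]\le n\exp(e^\sigma-1),$$
and Jensen's inequality gives $E[Y_s]\le B_n$.

Since $\|\sum_{s'\ne d}X_{s'}\|\le1+Y_s$ for each $s\neq d$, (4) implies that in every realization
$$V^{jo}\ge\sum_{s\ne d}\frac{w_s(X_s)}{1+Y_s}.$$
Taking expectations, and using independence and Jensen's inequality, gives $\sum_{s\ne d}W_s\le(1+B_n)V^{jo}$. Adding (5) for $d$ proves (i).

*Step 2. A family of games.* Fix integers $N\ge2$ and $2\le j\le k$. Let $\Omega=\{1,\dots,N\}^j$ with the uniform prior, and put
$$\beta=N\Big(1-\big(1-\tfrac1N\big)^j\Big)\ge j\Big(1-\frac{j}{2N}\Big).$$
The receiver chooses a set $a\subseteq\Omega$ and earns $\mathcal I(\omega\in a)-\beta\mu_0(a)$. Her largest best response is $\{\omega:\mu(\omega)\ge\beta\mu_0(\omega)\}$. After action $s\in\{1,\dots,j\}$, the sender earns 1 if $a$ contains an entire slice $\{\omega:\omega_s=m\}$ for some $m$. In all other cases he earns 0. He therefore prefers her largest best response.

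*Step 3. In these games, $V^{jo}\le1/\beta$.* Fix a strategy. Let $\tau_s$ be the probability of action $s$, and let $G$ be the set of on-path actions that earn 1. For each $s\in G$, there is an $m_s$ such that $\pi(s|\omega)\ge\beta\tau_s$ whenever $\omega_s=m_s$. Some state satisfies $\omega_s=m_s$ for all $s\in G$. Summing over $G$ at that state gives $\beta\sum_{s\in G}\tau_s\le1$.

*Step 4. In these games, $V^{bl}=V^{co}=1$.* Draw $\theta$ uniformly from $\Omega$. In state $\omega$, choose the action uniformly from $D=\{s\le j:\omega_s=\theta_s\}$, or from $\{1,\dots,j\}$ if $D$ is empty. After action $s$, the spokesperson announces $\theta_s$.

Under the prior, $D$ is independent of $\theta$. By symmetry, each pair $(s,m)$ with $s\le j$ has probability $1/(jN)$. In a state with $\omega_s=m$, that pair occurs exactly when $D$ is nonempty and $s$ is chosen. This has probability $\frac1j\big(1-(1-1/N)^j\big)=\beta/(jN)$. The posterior therefore equals $\beta\mu_0(\omega)$ throughout the slice, and the sender always earns 1. By part (i), $V^{jo}>0$.

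*Step 5. Asymptotics.* Take $N=\lfloor\ln n\rfloor$ and $j=\min\{k,\lfloor\ln n/\ln\ln n\rfloor\}$. Then $N^j\le n$, and $j/N\to0$ uniformly in $k$. Steps 2–4 give $R(n,k)\ge(1-o(1))j$. Choosing $e^\sigma=\ln n/\ln\ln n$ gives $B_n\le(1+o(1))\ln n/\ln\ln n$, so part (i) supplies the matching upper bound. ∎

### 5.3 Posterior Means

For $x\in\mathbb R^\Omega_+$, let $Tx=\sum_\omega\mu_0(\omega)x(\omega)\,(1,\xi(\omega))\in\mathbb R^2$. In a posterior-mean game, $w_s(x)=\widetilde w_s(Tx)$ for a positively homogeneous function $\widetilde w_s$. The set $Z=T([0,1]^\Omega)$ is compact and convex, with support function
$$\Gamma(\eta)=\sum_\omega\mu_0(\omega)\big(\eta\cdot(1,\xi(\omega))\big)^+.$$
We need a form of Blackwell's (1953) theorem that allows unused probability.

**Lemma 2.** *Let $y_i=\tau_i(1,z_i)$, with $\tau_i\ge0$, be finitely many vectors such that $\sum_i(\eta\cdot y_i)^+\le\Gamma(\eta)$ for all $\eta\in\mathbb R^2$. Then there are $x_i\ge0$ with $\sum_ix_i\le\mathbf 1$ and $Tx_i=y_i$.*

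**Proof.** The attainable tuples $(Tx_i)_i$ form a compact convex set. Its support function at $(\eta_i)_i$ is $E_{\mu_0}[\psi(\xi)]$, where $\psi(z)=\max\{0,\max_i\eta_i\cdot(1,z)\}$. The function $\psi$ is nonnegative, convex and piecewise linear. Expanding it to the left and right of a minimizer writes it as a finite sum $\sum_l(\chi_l\cdot(1,z))^+$, with $\chi_l\in\mathbb R^2$. Hence
$$\sum_i\eta_i\cdot y_i\le\sum_i\tau_i\psi(z_i)=\sum_l\sum_i(\chi_l\cdot y_i)^+\le\sum_l\Gamma(\chi_l)=E_{\mu_0}[\psi(\xi)].$$
So no hyperplane separates $(y_i)_i$ from the attainable set. ∎

**Proof of Proposition 6.** Fix a blind policy and an action $d$. Index the on-path pairs with actions other than $d$ by $j=1,2,\dots$, in increasing order of posterior mean. Let $s_j$ be the action of pair $j$ and $\pi_j$ its likelihood vector.

Write $T\pi_j=q_jy_j$, where $y_j$ is the farthest point of $Z$ on the ray through $T\pi_j$. Then $q_j\le\|\pi_j\|$, so (1) gives $\sum_{j:s_j=s}q_j\le1$ for each $s$. Since $\sum_j\pi_j\le\mathbf 1$ and $y_j\in Z$,
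$$\sum_jq_j(\eta\cdot y_j)^+\le\Gamma(\eta),\qquad\eta\cdot y_j\le\Gamma(\eta).\tag{6}$$

*Step 1. For $u\ge0$, the set $\{j:\eta\cdot y_j>u\}$ is an interval of indices.* Suppose it contains $i$ and $l$, and $i<j<l$. The ray through $y_j$ meets the segment $[y_i,y_l]\subseteq Z$ at a point $y$ with $\eta\cdot y>u$. By definition, $y_j$ is a multiple of $y$ by a factor of at least one. Hence $\eta\cdot y_j>u$.

*Step 2. Selecting at most one pair per action.* We use the slot construction of Shmoys and Tardos (1993). Place the pairs consecutively on the real line, giving pair $j$ length $q_j$, and cut the line into unit slots. Whenever pair $j$ overlaps a slot, join $s_j$ to that slot by an edge labeled $j$, weighted by the length of the overlap.

The total weight at each action and at each slot is at most one. Because the bipartite matching polytope is integral, some random matching contains each edge with probability equal to its weight. Let $J$ be the set of labels in this matching. Its pairs have different actions and occupy different slots, and $\Pr(j\in J)=q_j$.

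*Step 3. Feasibility.* An interval of length $\ell$ overlaps at most $\ell+2$ slots. By Step 1 and (6), in every realization,
$$\sum_{j\in J}(\eta\cdot y_j)^+=\int_0^{\Gamma(\eta)}\#\{j\in J:\eta\cdot y_j>u\}\,du\le\sum_jq_j(\eta\cdot y_j)^++2\Gamma(\eta)\le3\Gamma(\eta).$$
By Lemma 2, the vectors $y_j/3$, $j\in J$, can be realized together. Then (4) gives $\frac13\sum_{j\in J}\widetilde w_{s_j}(y_j)\le V^{jo}$. Taking expectations yields $\sum_{s\ne d}W_s\le3V^{jo}$. Adding (5) for $d$ proves the upper bound.

*Step 4. The lower bound.* Let the state be uniform on $\{-1,0,1\}$. Fix $\delta\in(0,1/2)$ and put $z=(2-2\delta)/(3-4\delta)>2/3$. Action $+$ pays 1 if the posterior mean is at least $z$, and action $-$ pays 1 if it is at most $-z$. Otherwise the payoff is 0. Without messages, a rewarded action has probability at most $1/(3z)<1/2$. The two actions therefore cannot both be rewarded, and $V^{jo}<1/2$.

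Now let the action be the sign of the state, with a fair coin deciding in advance which action is taken in state 0. If the action taken is the one favored by the coin, the spokesperson issues a warning with probability $2\delta$. Action $+$ without a warning has probability $1-\delta$ in state 1 and $\frac12-\delta$ in state 0, so its posterior mean is $z$. Action $-$ is symmetric. The sender earns at least $1-4\delta/3$, and letting $\delta\to0$ completes the proof. ∎
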